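# Sharp Thresholds for Identifying Causal Effects on Equivalence Classes of Random Causal Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect can be estimated without a known diagram by learning a partial ancestral graph (PAG), identifying the effect from it, and applying a debiased estimator. We determine how much hidden confounding the identification step withstands in a random diagram. The model has $n$ ordered observed variables with independent directed edges and mean degree $d$, where $\log n\ll d\ll n$. Exogenous hidden variables attach at random to $m$ children each on average, where $d/\log d\ll m\ll n$, and $\tau$ is the mean number of hidden parents per variable. The treatment and outcome have ranks $sn$ and $tn$, for fixed $0<s<t<1$. We prove that identifiability from the PAG has a sharp threshold at $\tau=\log d/((t-s)d)$. Using all equality constraints, including Verma constraints, moves the threshold to $\tau=\log n/((t-s)d)$. The true diagram identifies the effect with probability $e^{-\tau}+o(1)$. Hence, over a wide range, adjustment for the parents of the treatment is correct with high probability, yet the equality constraints of the data cannot establish the effect. For an unconfounded treatment and pairwise confounders, both equivalence-class thresholds equal a percolation threshold.

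## 1. Introduction

Whether an interventional distribution $P_x(y)$ can be computed from observational data is well understood once a causal diagram is given (Pearl, 2000; Huang & Valtorta, 2006; Shpitser & Pearl, 2006). When the diagram is unknown, conditional independences determine only its Markov equivalence class, which is represented by a *partial ancestral graph (PAG)*. There are complete criteria for adjustment in PAGs (Perković et al., 2018) and complete identification algorithms (Jaber et al., 2019; Chen & Mooij, 2026). Jung et al. (2021) constructed a double machine learning estimator for every effect identifiable from a PAG over discrete variables. This completed a route from data to effect estimates that needs no expert diagram.

The route returns an estimate only if the effect is identifiable from the PAG, and completeness theorems do not say how often that happens. Nor do they say how much would be gained by also learning the *Verma constraints*, the equality constraints that are not conditional independences (Richardson et al., 2023). Recent work uses those constraints to reduce variance when the diagram is known (Nabi et al., 2026; Wei, 2026).

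The frequency of identifiable effects has been studied by simulation (Hyttinen et al., 2015; van der Zander et al., 2019). Asymptotic work concerns the size of equivalence classes (Katz et al., 2019; Jahn et al., 2025). Frot et al. (2019) point out that hidden variables with many children make ancestral graphs dense. We know of no earlier threshold theorem for identification from equivalence classes with hidden confounding.

We prove such theorems for the random directed acyclic graph (DAG) of Barak & Erdős (1984), with $n$ observed variables and mean degree $\log n\ll d\ll n$. There is one treatment, of rank $sn$, and one outcome, of rank $tn$. Our contributions are as follows:

1. We give graphical conditions under which the effect of an unconfounded treatment is, or is not, identifiable from the PAG or from all equality constraints (Sec. 3). These apply to individual diagrams.

2. For a fixed confounding pattern that avoids the treatment, we show that identification from the PAG is lost when a confounded component reaches about $n\log d/d$ variables between treatment and outcome. The two directions need boundary conditions, stated in Thm. 1.

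3. For random exogenous confounders with $d/\log d\ll m\ll n$ children each, we locate the three transitions in Table 1 (Thm. 2). For pairwise confounders and an unconfounded treatment, the first two coincide (Thm. 3).

| Available knowledge | Identification is lost at |
|---|---|
| Conditional independences (the PAG) | $\tau=\dfrac{\log d}{(t-s)d}$, sharply |
| All equality constraints | $\tau=\dfrac{\log n}{(t-s)d}$, sharply |
| The true diagram | $\tau$ of order $1$, with probability $1-e^{-\tau}+o(1)$ |

*Table 1: The transitions of Thm. 2. Here $\tau$ is the mean number of hidden parents per variable.*

All proofs are in Appendix A.

## 2. Preliminaries

Capital letters denote variables and bold letters denote sets. Observed variables have finite domains. We number them $1,\dots,n$ in a topological order of the true diagram, identify each with its rank, and write $[J]=\{1,\dots,J\}$. "W.h.p." means with probability tending to one as $n\to\infty$, and $a\ll b$ means $a/b\to0$.

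**Causal Diagrams.** A diagram $G$ has acyclic directed edges, and bidirected edges that record shared hidden causes. Variables joined by a bidirected edge are *spouses*. A variable with no spouse is *unconfounded*. $Pa(\cdot)$ denotes the observed parents and $An(\cdot)$ the ancestors, where each variable is its own ancestor. $G(\mathbf A)$ is the subgraph induced by $\mathbf A$.

A *C-set* is a nonempty set connected by the bidirected edges inside it. A *C-component* is a maximal C-set. A *sink* of a set is a member with no child in that set. Separation means m-separation.

**Proposition 1** (Richardson, 2003)**.** *For an ancestral set $\mathbf A$, form the undirected graph on $\mathbf A$ by making $\mathbf S\cup Pa(\mathbf S)$ a clique for each C-component $\mathbf S$ of $G(\mathbf A)$. Then $\mathbf T$ separates $A$ and $B$ in $G$ if and only if it separates them in this* augmented graph *for $\mathbf A=An(\{A,B\}\cup\mathbf T)$.*

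**Equivalence Classes.** Two diagrams are *Markov equivalent* if they have the same separations, that is, the same PAG. They are *nested equivalent* if they have the same nested Markov model. By Evans (2018), this means that they impose the same polynomial equality constraints on the observed distribution. Nested equivalence implies Markov equivalence.

A set $\mathbf A$ is *parametrizing* if some C-set $\mathbf C$ satisfies
$$\mathrm{sinks}(\mathbf C)\subseteq\mathbf A\subseteq\mathbf C\cup Pa(\mathbf C).$$
Write $A\Rightarrow B$ if $A\in Pa(\mathbf C)$ for some C-set $\mathbf C$ whose only sink is $B$.

**Proposition 2.** *(i)* (Evans, 2018) *Nested equivalent diagrams have the same parametrizing sets. (ii)* (Shpitser et al., 2018) *Diagrams with the same relation $\Rightarrow$ and the same parametrizing pairs are nested equivalent.*

In (i), the parametrizing sets index the interactions that span the tangent space of the model at the uniform distribution. Evans defines them through intrinsic sets. This gives the same family, because intrinsic sets are C-sets and every C-set lies in an intrinsic set with no new sinks. In (ii), the two pieces of data are the directed edges and the adjacencies of the maximal arid projection, which preserves the nested model.

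**Causal Effect Identification.** An effect is *identifiable* in a class of diagrams if any two structural causal models (SCMs) with diagrams in the class and the same positive observed distribution agree on it. We use three classes: $\{G\}$, the Markov class of $G$ ("from the PAG"), and the nested class of $G$ ("from the equality constraints").

Our positive results show that the formula
$$P_x(y)=\sum_{\mathbf z}P(y\mid x,\mathbf z)P(\mathbf z),\qquad \mathbf Z\equiv Pa_G(X),\tag{1}$$
holds throughout the class. Our negative results find one member of the class in which the effect is not identifiable. We use the following case of the hedge criterion.

**Proposition 3** (Shpitser & Pearl, 2006; Huang & Valtorta, 2006)**.** *If a C-set containing $X$ has a single sink $V\ne X$, and $V\in An(Y)$, then $P_x(y)$ is not identifiable in $G$.*

**Random Diagrams.** Secs. 4 and 5 use the following model.

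**Assumption 1 (Random directed edges).** *Each edge $i\to j$ with $i<j$ is present independently with probability $p=d/n$, where $\log n\ll d\ll n$. These edges are independent of the bidirected edges. The treatment is $X=\lfloor sn\rfloor$ and the outcome is $Y=\lfloor tn\rfloor$, for fixed $0<s<t<1$.*

Some lower bound on $d$ is needed for the query to be of interest. The expected number of directed paths from $X$ to $Y$ is $p(1+p)^{Y-X-1}$, which tends to zero if $d\le\log n$.

## 3. Graphical Conditions

Throughout this section $X$ is unconfounded in $G$, so Eq. (1) holds in $G$. The question is whether the constraints of $G$ certify it.

**Definition 1 (Apart).** Two variables $A<B$ are *apart* if $[B]\setminus\{A,B\}$ separates them in $G$. By Prop. 1, this means that $A$ is neither a member nor a parent of the C-component of $B$ in $G([B])$.

A parent of $X$ that is apart from a later variable $V$ shows that $X$ and $V$ are not confounded. This is the idea behind the visible edges of Zhang (2008). Part (ii) below is a counterpart for equality constraints.

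**Lemma 1 (Certifying adjustment).** *Let $X<Y\le J$, with $X$ unconfounded. Suppose that*

- *(C1) every member of $\mathbf Z$ is apart from another member of $\mathbf Z$;*
- *(C2) every $V>J$ has two parents that are apart, the later of which comes after $Y$.*

*(i) If every $V\in(X,J]$ is apart from some $W\in\mathbf Z$, then Eq. (1) holds in every diagram Markov equivalent to $G$.*

*(ii) Suppose that for every $V\in(X,J]$ there is $W\in\mathbf Z$ such that no set $\mathbf A$ with $\{W,V\}\subseteq\mathbf A\subseteq\mathbf Z\cup\{X,V\}$ is parametrizing. Then Eq. (1) holds in every diagram nested equivalent to $G$.*

For the converse, let $G^V$ be $G$ with the added edges $X\leftrightarrow V$ and $A\to V$ for all $A\in\mathbf Z\cup\{X\}$.

**Lemma 2 (Undetectable confounding).** *Let $X$ be unconfounded. Let $\mathbf F$ be a C-set that contains some $V\in An(Y)$ and a child of every member of $\mathbf Z\cup\{X\}$.*

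*(i) If $\mathbf F\subseteq An(V)$, then $G^V$ is Markov equivalent to $G$.*

*(ii) If $V$ is the only sink of $\mathbf F$, then $G^V$ is nested equivalent to $G$.*

*In both cases $P_x(y)$ is not identifiable in $G^V$.*

The diagram $G^V$ has the same ancestral relations as $G$, so knowing the causal order does not exclude it. It also generates every distribution that $G$ generates, so data from $G$ cannot refute it through inequality constraints.

**Illustration 1 (Three levels of knowledge).** *Let $G$ have edges $W_1\to X\leftarrow W_2$, $X\to C_0$, $W_1\to C_1$, $W_2\to C_2$, and $C_i\to M\to Y$ for $i=0,1,2$. One hidden variable is a parent of all of $\mathbf F=\{C_0,C_1,C_2,Y\}$. Take $J=Y$.*

*By Lemma 2(i), $P_x(y)$ is not identifiable from the PAG. It is identifiable from the equality constraints by Lemma 1(ii): no C-set contains a directed edge, and no variable after $X$ is a child of both $W_1$ and $W_2$. Adding the three edges $C_i\to Y$ destroys this, by Lemma 2(ii). Deleting $W_1\to C_1$ instead makes the effect identifiable from the PAG, by Lemma 1(i). Eq. (1) is correct in all three diagrams.*

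Lemma 2 already limits identification for an arbitrary directed structure.

**Corollary 1 (One hidden variable on any DAG).** *In a DAG, let $\mathbf Q\subseteq An(Y)$. Suppose that for every $V\in\mathbf Q$, each member of $\mathbf Z\cup\{X\}$ has at least $\Delta\ge1$ children in $An(V)\setminus\{X\}$. Add one hidden variable that is a parent of each variable independently with probability $\tau$. Then $P_x(y)$ is identifiable from the PAG with probability at most*
$$\tau+(1-\tau)^{|\mathbf Q|}+(1+|\mathbf Z|)(1-\tau)^{\Delta}.$$

## 4. Threshold for a Fixed Confounding Pattern

We now let the directed edges be random and the bidirected edges be deterministic. A parent of $X$ has no child in a given set of $N$ later variables with probability about $e^{-pN}$, and $X$ has order $d$ parents. The critical size of a C-component is therefore $(\log d)/p$.

**Theorem 1 (Critical component size).** *Let Assumption 1 hold. Fix $\epsilon\in(0,1)$, $c>0$ and $0<\eta<\min(s,1-t)$, and put $J=Y+\lfloor\eta n\rfloor$. For each $n$, take any set of bidirected edges that leaves $X$ unconfounded.*

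*1. Suppose that each of the intervals $(X-\eta n,X)$ and $(Y,J]$ contains at least $cn$ unconfounded variables. Suppose also that every C-component of $G([J])$ has at most $(1-\epsilon)(\log d)/p$ members after $X-\eta n$. Then w.h.p. $P_x(y)$ is identifiable from the PAG by Eq. (1).*

*2. Suppose that some C-set $\mathbf F_0$ has at least $(1+\epsilon)(\log d)/p$ members after $X$, and has a spouse $V$ with $\max\mathbf F_0+\eta n\le V\le Y-\eta n$. Then w.h.p. $P_x(y)$ is not identifiable from the PAG.*

The component responsible for the failure contains neither the treatment nor, necessarily, the outcome.

## 5. Thresholds under Random Confounding

**Assumption 2 (Random hidden variables).** *There are $k=k(n)\ge1$ exogenous hidden variables. Each is a parent of each observed variable independently with probability $m/n$, where $d/\log d\ll m\ll n$. Two observed variables are spouses when they share a hidden parent.*

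This includes $m=d$, where hidden and observed causes attach with the same probability. Put
$$\tau\equiv\frac{km}{n},\qquad\lambda\equiv\tau d\,(t-s).$$
For small $\tau$, $\lambda$ is approximately the expected number of confounded children that a parent of $X$ has between $X$ and $Y$. The following is our main result.

**Theorem 2 (Three thresholds).** *Let Assumptions 1 and 2 hold, and fix $\epsilon\in(0,1)$.*

*1. **PAG.** If $\lambda\le(1-\epsilon)\log d$, then w.h.p. $P_x(y)$ is identifiable from the PAG by Eq. (1). If $\lambda\ge(1+\epsilon)\log d$, then w.h.p. it is not identifiable from the PAG.*

*2. **Equality constraints.** If $\lambda\le(1-\epsilon)\log n$, then w.h.p. $P_x(y)$ is identifiable from the equality constraints by Eq. (1). If $\lambda\ge(1+\epsilon)\log n$, then w.h.p. it is not identifiable from them.*

*3. **True diagram.** W.h.p., $P_x(y)$ is identifiable in $G$ if and only if $X$ has no hidden parent. This has probability $e^{-\tau}+o(1)$.*

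The first two thresholds differ for the following reason. In Lemma 2(i), the members of $\mathbf F$ may reach $V$ along any directed path. In Lemma 2(ii), the paths must stay inside $\mathbf F$. About $\log(n/d)/p$ confounded variables have no such path, so the threshold becomes $\log d+\log(n/d)=\log n$.

By part 3, whenever the effect is identifiable at any of the three levels, it is w.h.p. given by Eq. (1). For a typical query in this model, the general estimands treated by Jung et al. (2021) thus identify nothing beyond adjustment.

**Illustration 2 (How many hidden variables can be tolerated).** *Let $m=d=n^{\alpha}$ with $0<\alpha<1/2$. The PAG tolerates $k^*=n\log d/((t-s)d^2)$ hidden variables, to first order. The equality constraints tolerate $k^*/\alpha$. The true diagram tolerates any $k\ll n/d$, a scale larger by a factor of order $d/\log d$.*

For fixed $\tau$, Thm. 2 bounds the distance $t-s$ over which effects can be identified.

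**Corollary 2 (Fraction of identifiable effects).** *In the random diagram of Assumptions 1 and 2, suppose that $\tau d/\log d\to\kappa\in(0,\infty)$. The fraction of pairs $X<Y$ whose effect is identifiable from the PAG converges in probability to $1-(1-1/\kappa)_+^2$. The same holds for the equality constraints with $\log n$ in place of $\log d$. In both cases the fraction identifiable in $G$ converges to one.*

The failure also occurs when each hidden variable has only two children.

**Theorem 3 (Pairwise confounders).** *Let Assumption 1 hold. Join each pair not containing $X$ by a bidirected edge independently with probability $b/n$, for fixed $b>0$. If $bt<1$, then w.h.p. $P_x(y)$ is identifiable from the PAG by Eq. (1). If $bt>1$, then w.h.p. it is not identifiable even from the equality constraints.*

## 6. Conclusions

In the random diagrams of Thm. 2, identification from the PAG fails once a vanishing fraction of the variables is confounded, of order $\log d/d$. Verma constraints raise this fraction by the factor $\log n/\log d$. In the range $\log n/d\ll\tau\ll1$, the true diagram supports simple adjustment, but an equivalent diagram leaves the effect undetermined. Methods for that range need further information, such as experiments, sparsity assumptions, or restrictions on the hidden variables.

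Our results concern identification from exact constraints, with a single treatment and exogenous hidden variables. The thresholds do not cover degrees of order $\log n$ or less, hidden mediators, the critical windows, or finite-sample structure learning.

## Appendix A. Proofs

### A.1. Proofs for Sec. 3

The first lemma is a standard orientation principle (see Claassen & Heskes, 2011).

**Lemma S.1.** *Suppose $\mathbf T$ separates $A$ from $B$, but separates neither of them from a variable $V\notin\mathbf T\cup\{A,B\}$. Then $V\notin An(\mathbf T\cup\{A,B\})$.*

*Proof.* Otherwise the augmented graph on $An(\mathbf T\cup\{A,B\})$ contains those on $An(\mathbf T\cup\{A,V\})$ and $An(\mathbf T\cup\{B,V\})$. It then has paths from $A$ to $V$ and from $V$ to $B$ that avoid $\mathbf T$, contradicting Prop. 1. □

**Proof of Lemma 1.** Let $G'$ be Markov equivalent to $G$. Primes refer to $G'$. The hypotheses of Lemma S.1 involve only separations, so they may be checked in $G$ and the conclusion drawn in $G'$. Applied to (C1) and (C2), this gives
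$$X\notin An'(\mathbf Z),\qquad An'(\mathbf Z\cup\{X,Y\})\subseteq[J].\tag{A.1}$$
By the back-door criterion, it remains to show that $\mathbf Z$ blocks every path in $G'$ from $X$ to $Y$ that starts with an arrowhead at $X$.

Suppose such a path is open. At each collider outside $\mathbf Z$, insert a detour along a shortest directed path to $\mathbf Z$ and back. We obtain a walk whose colliders lie in $\mathbf Z$ and whose other variables do not. By (A.1), the detours avoid $X$.

Let $V$ be the first non-collider after $X$ on this walk, possibly $Y$. Then $V\notin\mathbf Z\cup\{X\}$. Every variable on the walk lies in $An'(\mathbf Z\cup\{X,Y\})$, so $V\le J$. Moreover, $\mathbf Z$ does not separate $X$ from $V$. In $G$, it separates $X$ from all earlier non-parents, so $V>X$.

Let $\mathbf S\subseteq\mathbf Z\cup\{X\}$ consist of $X$ and the colliders preceding $V$. It is a C-set of $G'$, and $V$ is a parent or spouse of one of its members. Put $\mathbf S^+=\mathbf S$ if $V$ is a parent, and $\mathbf S^+=\mathbf S\cup\{V\}$ otherwise. Then $\mathbf S^+$ is a C-set and $V\in\mathbf S^+\cup Pa'(\mathbf S^+)$. Let $W\in\mathbf Z$ be the variable supplied for $V$ by the hypothesis.

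*(i)* No set separates $W$ from $X$. By Prop. 1, both therefore lie in $\mathbf C\cup Pa'(\mathbf C)$ for some C-component $\mathbf C$ of $G'(An'(\{W,X\}))$. By (A.1), $X$ has no child in this subgraph, so $X\in\mathbf C$. The C-component of $X$ in $G'(An'([V]))$ thus contains $\mathbf C\cup\mathbf S^+$, and its clique contains both $W$ and $V$. This contradicts their being apart.

*(ii)* Now let $G'$ be nested equivalent to $G$. The pair $\{W,X\}$ is parametrizing in $G$, through the C-set $\{X\}$. By Prop. 2(i), it is parametrizing in $G'$, through some C-set $\mathbf C$. If $X\notin\mathbf C$, then $W$ is the only sink of $\mathbf C$ and $X\in Pa'(\mathbf C)$, contradicting (A.1). Hence $X\in\mathbf C$, and $\mathbf C\cup\mathbf S^+$ is a C-set.

Put $\mathbf A=\mathbf S\cup\{W,V\}$. The sinks of $\mathbf C\cup\mathbf S^+$ lie in $\mathbf A$, and every element of $\mathbf A$ is a member or parent of that set. So $\mathbf A$ is parametrizing in $G'$, hence in $G$. This contradicts the choice of $W$. □

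**Proof of Lemma 2.** In both cases $\mathbf F\subseteq An(V)$. The added directed edges therefore change no ancestral relation.

*(i)* We compare the augmented graphs on an ancestral set $\mathbf A$. If $V\notin\mathbf A$, the induced subgraphs agree. If $V\in\mathbf A$, then $\mathbf F$ lies in the C-component $\mathbf S$ of $V$ in $G(\mathbf A)$. The new edges only merge the clique $\mathbf Z\cup\{X\}$ into the clique $\mathbf S\cup Pa(\mathbf S)$, which already contains it. The augmented graphs agree, and Prop. 1 applies.

*(ii)* We claim that for each C-set $\mathbf C'$ of $G^V$ there is a C-set $\mathbf C$ of $G$ with
$$\mathrm{sinks}_G(\mathbf C)\subseteq\mathrm{sinks}_{G^V}(\mathbf C'),\qquad \mathbf C'\cup Pa_{G^V}(\mathbf C')\subseteq\mathbf C\cup Pa_G(\mathbf C).$$
If $V\notin\mathbf C'$, take $\mathbf C=\mathbf C'$. Otherwise take $\mathbf C=(\mathbf C'\setminus\{X\})\cup\mathbf F$. This is a C-set of $G$, because $V$ is the only spouse of $X$ in $G^V$. The second inclusion holds because $\mathbf Z\cup\{X\}\subseteq Pa_G(\mathbf F)$.

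For the first inclusion, no member of $\mathbf F\setminus\{V\}$ is a sink of $\mathbf C$. Consider a member of $\mathbf C'\setminus\{X\}$ with a child in $\mathbf C'$ in $G^V$. Either it has an edge of $G$ into $\mathbf C'\setminus\{X\}$, or it belongs to $\mathbf Z$ and has a child in $\mathbf F$. So it is not a sink of $\mathbf C$, and the claim follows.

Thus every parametrizing pair and every relation $\Rightarrow$ of $G^V$ is one of $G$. The converse holds because $G\subseteq G^V$. Prop. 2(ii) gives nested equivalence.

*Non-identifiability.* Take any SCM for $G$. In $G^V$, the variable $V$ can read $X$, $\mathbf Z$ and the exogenous noise of $X$. It can therefore compute the value that the mechanism of $X$ would return. Let $V$ behave as before when this value equals $X$, and return a constant $v^*$ otherwise. The observed distribution is unchanged, whatever $v^*$ is.

Now let all variables be independent fair bits, except along one directed path from $V$ to $Y$. There each variable after $V$ equals its predecessor with probability $2/3$. The observed distribution is positive. Under $do(x)$, the constant is returned with probability $1/2$. The choices $v^*=0$ and $v^*=1$ then give different values of $P_x(y)$. □

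**Proof of Corollary 1.** The hidden variable has a child in $\mathbf Q$ except with probability $(1-\tau)^{|\mathbf Q|}$. Let $V$ be the last such child. Conditioning on $V$ reveals nothing about earlier variables. Let $\mathbf F$ be the set of children of the hidden variable in $An(V)$. A given member of $\mathbf Z\cup\{X\}$ has no child in $\mathbf F$ with conditional probability at most $(1-\tau)^\Delta$. Finally, $X$ is confounded with probability at most $\tau$. Outside these events, Lemma 2(i) applies. □

### A.2. Proofs for Sec. 4

Write $q=1-p$. For a variable $V$ and a set $\mathbf S$ of earlier variables, let $\mathbf R(V,\mathbf S)$ be the set of ancestors of $V$ in $G(\mathbf S\cup\{V\})$. Its only sink is $V$. The birth process used below is classical (Simon et al., 1993; Pittel & Tungol, 2001). We prove the two estimates that we need.

**Lemma S.2 (Reachability).** *Let $V$ and $\mathbf S$ be deterministic, with $|\mathbf S|=N$, and put $\mathbf R=\mathbf R(V,\mathbf S)$.*

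*(i) For $\omega>0$, with probability at least $1-2/\omega^2$, we have $p|\mathbf R|\ge pN-\log(1/p)-2-\omega$.*

*(ii) For every integer $K\ge1$, $\mathbb E[(q^{-|\mathbf R|}-1)^K]\le K!\,p^Kq^{-K(N+K)}$.*

*Proof.* Start from $\{V\}$ and scan $\mathbf S$ from last to first. When the current set has size $j$, the next variable joins it with probability $1-q^j$.

*(i)* The number of rejected variables is dominated by a sum of independent geometric variables, one for each $j\ge1$. The $j$-th has mean $q^j/(1-q^j)\le1/(e^{pj}-1)$ and variance $q^j/(1-q^j)^2\le(pj)^{-2}$. The total variance is at most $2/p^2$. The total mean is at most
$$\frac1p+\int_1^\infty\frac{du}{e^{pu}-1}\le\frac{\log(1/p)+2}{p}.$$
Chebyshev's inequality gives the claim.

*(ii)* Put $f(j)=\prod_{i=0}^{K-1}(q^{-j-i}-1)$. Then $f(j+1)/f(j)=(q^{-j-K}-1)/(q^{-j}-1)$, so
$$q^jf(j)+(1-q^j)f(j+1)=q^{-K}f(j).$$
Hence $\mathbb E f(|\mathbf R|)=q^{-KN}f(1)$. Finally, $f(j)\ge(q^{-j}-1)^K$ and $f(1)\le K!\,p^Kq^{-K^2}$. □

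**Lemma S.3.** *For fixed $\eta>0$ and deterministic $V$, w.h.p. every variable of rank at most $V-\eta n$ is an ancestor of $V$.*

*Proof.* Apply Lemma S.2(i) to $\mathbf S=(V-\eta n,V)$ with $\omega=\log n$. As $d\gg\log n$, w.h.p. $|\mathbf R|\ge\eta n/2$. An earlier variable then has no child in $\mathbf R$ with probability at most $e^{-\eta d/2}=o(1/n)$. □

**Lemma S.4.** *If $(Y,J]$ contains at least $cn$ unconfounded variables, for fixed $c>0$, then (C2) holds w.h.p.*

*Proof.* Condition on $G([J])$, in which w.h.p. every variable has at most $2d=o(n)$ parents. A given $V>J$ has an unconfounded parent in $(Y,J]$ except with probability $e^{-cd}$. Let $B$ be the first such parent. Except with probability $e^{-td/2}$, $V$ also has a parent in $[Y]\setminus Pa(B)$, which is apart from $B$. Both error probabilities are $o(1/n)$. □

**Proof of Theorem 1.** *Part 1.* We verify Lemma 1(i). Condition (C2) is Lemma S.4. Let $\mathbf I$ be the set of unconfounded variables in $(X-\eta n,X)$. For a C-component $\mathbf S$ of $G([J])$, let $N(\mathbf S)$ be its number of members after $X-\eta n$. Since $p\to0$, for large $n$,
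$$q^{N(\mathbf S)+1}\ge d^{-1+\epsilon/2}.$$

For (C1), fix $A<X$, with C-component $\mathbf S$. A variable $W\in\mathbf I\setminus\{A\}$ is a parent of $X$ apart from $A$ if $W\to X$, $A\not\to W$, and $W$ has no child in $\mathbf S$. These events are independent over $W$, and independent of the edge $A\to X$. Each has probability at least $pd^{-1+\epsilon/2}$. Summing over $A$, (C1) fails with probability at most $d\exp(-cd^{\epsilon/2}/2)\to0$.

It remains to find, for each C-component $\mathbf S$ meeting $(X,J]$, a parent $W\in\mathbf I$ of $X$ with no child in $\mathbf S$. Such a $W$ is apart from every member of $\mathbf S$ after $X$. For a given $\mathbf S$, none exists with probability at most $\exp(-cd\,q^{N(\mathbf S)})$.

- At most $d$ components have $N(\mathbf S)>1/p$. They contribute at most $d\exp(-cd^{\epsilon/2})$.
- The other components have $q^{N(\mathbf S)}\ge1/3$. They contribute at most $ne^{-cd/3}$.

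Both contributions tend to zero.

*Part 2.* By Lemma S.3, w.h.p. $\mathbf F_0\subseteq An(V)$ and $V\in An(Y)$. The expected number of members of $\mathbf Z\cup\{X\}$ with no child in $\mathbf F_0$ is at most $(1+d)d^{-1-\epsilon}\to0$. Apply Lemma 2(i) to $\mathbf F=\mathbf F_0\cup\{V\}$. □

All these bounds are uniform in the bidirected edges. Thm. 1 may therefore be applied conditionally on a random pattern.

### A.3. Proofs for Sec. 5

Call an observed variable *exposed* if it has a hidden parent. Variables are exposed independently, each with probability at most $\tau$, and an unexposed variable is unconfounded. For a set $\Lambda$ of hidden variables, $Ch(\Lambda)$ is the set of their children. Below, $c$ and $C$ are positive constants that may change from line to line.

**Lemma S.5 (Identification from equality constraints).** *If $\lambda\le(1-\epsilon)\log n$, then w.h.p. the hypotheses of Lemma 1(ii) hold.*

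*Proof.* Here $\tau=O(\log n/d)\to0$. Put $J=Y+\lfloor\eta n\rfloor$ for a small fixed $\eta$. By binomial concentration, w.h.p. all of the following hold:

- $X$ is unexposed, and $(Y,J]$ contains at least $\eta n/2$ unexposed variables;
- $(X,J]$ contains at most $(1-\epsilon/2)(\log n)/p$ exposed variables;
- the interval $\mathbf I=(X-n/\log n,X)$ contains at most $C/p=o(|\mathbf I|)$ exposed variables.

Condition on such a pattern. Lemma S.4 gives (C2).

*Step 1: candidate parents.* Let $\mathbf W$ be the set of unexposed parents of $X$ in $\mathbf I$ that have no exposed child before $X$. Each unexposed member of $\mathbf I$ belongs to $\mathbf W$ independently, with probability at least $pq^{C/p}\ge cp$. Hence w.h.p. $|\mathbf W|\ge\ell$, where $\ell=cd/\log n\to\infty$.

A variable $W\in\mathbf W$ is apart from any other $A\in\mathbf Z$ to which it is not adjacent. Given $\mathbf W$ and $\mathbf Z$, the edges between a fixed $A$ and $\mathbf W\setminus\{A\}$ are independent, each with probability at most $p$. So (C1) fails with probability at most $np^{\ell-1}$. This tends to zero: if $d\le\sqrt n$ then $p\le n^{-1/2}$, and otherwise $\ell\ge n^{1/3}$ for large $n$.

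*Step 2: few variables reach each $V$.* For $V\in(X,J]$, let $\mathbf R_V=\mathbf R(V,\mathbf S_V)$, where $\mathbf S_V$ is the set of exposed variables in $(X,V)$. We have $q^{-|\mathbf S_V|}\le n^{1-\epsilon/2+o(1)}$. Apply Lemma S.2(ii) with a fixed $K>4/\epsilon$, Markov's inequality, and a union bound. W.h.p., for all $V$,
$$q^{-|\mathbf R_V|}-1\le\xi\equiv pn^{1-\epsilon/4}=dn^{-\epsilon/4}.$$
The edges from $\mathbf W$ to $(X,J]$ have not been used so far. The probability that every member of $\mathbf W$ has a child in $\mathbf R_V$ is therefore at most $(\xi/(1+\xi))^{\ell}$. If $d\le n^{\epsilon/8}$, this is at most $n^{-\epsilon\ell/8}$. Otherwise it is at most
$$\exp(-\ell/(1+\xi))\le\exp(-cn^{\epsilon/8}/\log n).$$
Both bounds are $o(1/n)$. So w.h.p. each $V\in(X,J]$ has some $W\in\mathbf W$ with no child in $\mathbf R_V$.

*Step 3: this $W$ works.* Suppose that $\{W,V\}\subseteq\mathbf A\subseteq\mathbf Z\cup\{X,V\}$ is parametrizing through a C-set $\mathbf C$. All sinks of $\mathbf C$ have rank at most $V$, so all its members do. Hence $V\notin Pa(\mathbf C)$, which forces $V\in\mathbf C$. Every other member of $\mathbf C$ has a spouse and is exposed.

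Thus $W\notin\mathbf C$, and $W$ has a child $B\in\mathbf C$. Since $W\in\mathbf W$ and $X$ is unexposed, $B>X$. A directed path inside $\mathbf C$ leads from $B$ to a sink, and the only possible sink after $X$ is $V$. So $B\in\mathbf R_V$, a contradiction. □

For the converse we need a set that is both connected by bidirected edges and directed toward one sink. Deleting variables to obtain either property can destroy the other. We handle this by first constructing a fixed point among the variables before $X$.

Put $\mathbf I_1=[1,X/2]$ and $\mathbf I_2=(X/2,X)$. Fix an integer $K\ge0$. A member of $\mathbf I_1$ is *$\Lambda$-supported* if it has at least $K$ children in $\mathbf I_2\cap Ch(\Lambda)$. Let $\Gamma(\Lambda)$ be the graph on all $k$ hidden variables in which two are adjacent when they have a common $\Lambda$-supported child.

**Lemma S.6 (A connected core).** *Suppose that $\tau$ is bounded and $\lambda\ge\log d$. Fix $\delta\in(0,1/3)$. W.h.p. there is a set $\Lambda$ with $|\Lambda|>(1-\delta)k$ that is a connected component of $\Gamma(\Lambda)$. It can be chosen as a function of the edges into $\mathbf I_1\cup\mathbf I_2$. For $K=0$, only edges from hidden variables are used.*

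*Proof.* The case $k=1$ is trivial. By Assumption 2, $m\to\infty$ and $\tau m\to\infty$.

Fix $\Lambda$ with $|\Lambda|\ge k/2$. By a Chernoff bound, $|\mathbf I_2\cap Ch(\Lambda)|\ge c\tau n$ except with probability $e^{-c\tau n}=e^{-cmk}$. Condition on such a set. Since $\tau d\to\infty$, each member of $\mathbf I_1$ is $\Lambda$-supported with probability at least $1/2$. These events are independent of one another and of the hidden parents of $\mathbf I_1$.

Suppose that no component of $\Gamma(\Lambda)$ has more than $(1-\delta)k$ members. Then the hidden variables split into two parts, each of size at least $\delta k$, with no edge between them. For a fixed split, each member of $\mathbf I_1$ is supported and has a parent in both parts with probability at least $(1-e^{-\delta\tau})^2/2\ge c\tau^2$. The split therefore has no crossing edge with probability at most $e^{-c\tau^2n}=e^{-c\tau mk}$.

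There are at most $4^k$ choices of $\Lambda$ and the split. Hence w.h.p., for every $\Lambda$ with $|\Lambda|\ge k/2$, the graph $\Gamma(\Lambda)$ has a component $\Phi(\Lambda)$ of size greater than $(1-\delta)k$. This component is unique, so $\Phi$ is monotone under inclusion. Iterating $\Phi$ from the set of all hidden variables gives a decreasing sequence, which stops at the required fixed point. □

**Lemma S.7 (A C-set with one sink).** *Suppose that $\tau$ is bounded and $\lambda\ge(1+\epsilon)\log n$. W.h.p. there is a C-set $\mathbf F\not\ni X$ that has a single sink $V\in An(Y)$ and contains a child of every member of $\mathbf Z\cup\{X\}$. Moreover, the probability that $X$ is exposed and $P_x(y)$ is identifiable in $G$ tends to zero.*

*Proof.* Fix $K>3/\epsilon$ and small $\delta,\eta>0$. Take $\Lambda$ from Lemma S.6. Reveal the hidden parents of the variables after $X$, and put $\mathbf S=Ch(\Lambda)\cap(X,Y-\eta n]$. Each variable in this interval lies in $\mathbf S$ independently, with probability at least $1-e^{-(1-\delta)\tau}$. For $\delta$ and $\eta$ small enough, w.h.p. $p|\mathbf S|\ge(1+\epsilon/2)\log n$.

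Let $V=\max\mathbf S$ and $\mathbf R=\mathbf R(V,\mathbf S\setminus\{V\})$. By Lemma S.2(i), w.h.p.
$$p|\mathbf R|\ge\log d+\tfrac{\epsilon}{3}\log n.$$
Call a variable of rank at most $X$ *bad* if it has no child in $\mathbf R$. These events are independent of one another and of the edges into $[X]$. Each has probability at most $n^{-\epsilon/3}/d$. Two consequences hold w.h.p.:

- No member of $\mathbf Z\cup\{X\}$ is bad.
- Every $\Lambda$-supported variable has a child in $\mathbf I_2\cap Ch(\Lambda)$ that is not bad. The failure probability is at most $n\cdot n^{-K\epsilon/3}$.

Let $\mathbf F$ consist of $\mathbf R$, the members of $\mathbf I_2\cap Ch(\Lambda)$ that are not bad, and the $\Lambda$-supported members of $\mathbf I_1\cap Ch(\Lambda)$. Every member of $\mathbf F$ has a hidden parent in $\Lambda$, and the supported members connect $\Lambda$. So $\mathbf F$ is a C-set. By construction its only sink is $V$. By Lemma S.3 applied to $Y$, w.h.p. $V\in An(Y)$. This proves the first claim.

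The hidden parents of $X$ have not been used. By symmetry, $X$ has some hidden parent but none in $\Lambda$ with probability at most $\delta$. If it has one in $\Lambda$, then $\mathbf F\cup\{X\}$ is a C-set with single sink $V$, and Prop. 3 applies. Since $\delta$ can be arbitrarily small, the second claim follows. □

**Proof of Theorem 2.** It suffices to show that every subsequence has a further subsequence on which the claims hold. We may thus assume that $\tau$ converges in $[0,\infty]$.

*Part 3.* The treatment is unexposed with probability $(1-m/n)^k=e^{-\tau}+o(1)$, and then Eq. (1) holds in $G$. This settles the case $\tau\to0$. If $\tau$ has a finite positive limit, then $\lambda\gg\log n$ and Lemma S.7 applies.

If $\tau\to\infty$, keep only the first $\lceil Tn/m\rceil$ hidden variables, for a constant $T$. The effect is identifiable in this smaller diagram with probability $e^{-T}+o(1)$. Adding bidirected edges preserves non-identifiability, and $T$ is arbitrary.

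*Part 2.* Identifiability follows from Lemmas S.5 and 1(ii). For the converse, part 3 covers $\tau\to\infty$ and the event that $X$ is exposed. In the remaining case, Lemmas S.7 and 2(ii) apply.

*Part 1.* Let $\lambda\le(1-\epsilon)\log d$. Then $\tau\to0$, so w.h.p. $X$ is unexposed and only $o(n)$ variables are exposed. For small $\eta$, w.h.p. at most $(1-\epsilon/2)(\log d)/p$ variables in $(X-\eta n,Y+\eta n]$ are exposed. Thm. 1, part 1, applies.

Let $\lambda\ge(1+\epsilon)\log d$. If $\lambda\ge2\log n$, the claim follows from part 2, since the nested class lies in the Markov class. So assume $\lambda\le2\log n$. Then $\tau\to0$, and w.h.p. $X$ is unexposed. Take $\Lambda$ from Lemma S.6 with $K=0$, and put
$$\mathbf F_0=Ch(\Lambda)\cap\big(\mathbf I_1\cup(X,Y-3\eta n]\big).$$
This is a C-set determined by the confounding pattern alone. For small $\delta$ and $\eta$, w.h.p. it has at least $(1+\epsilon/2)(\log d)/p$ members after $X$. Since $\tau n\to\infty$, w.h.p. $Ch(\Lambda)$ also meets $(Y-2\eta n,Y-\eta n]$, which supplies the spouse $V$. Thm. 1, part 2, applies. □

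**Proof of Corollary 2.** Let $I_n(s,t)$ indicate that the effect of $\lfloor sn\rfloor$ on $\lfloor tn\rfloor$ is identifiable. The fraction in question is $2\iint_{s<t}I_n(s,t)\,ds\,dt+o(1)$. By Thm. 2, $I_n(s,t)$ converges in $L^1$ to the indicator of $\kappa(t-s)<1$, for almost every $(s,t)$. Bounded convergence gives the limit. The last claim follows in the same way from part 3, since $\tau\to0$. □

**Proof of Theorem 3.** We use the component sizes of sparse random graphs (Erdős & Rényi, 1960).

If $bt<1$, choose a small $\eta$ with $b(t+\eta)<1$. W.h.p. all C-components of $G([J])$ have size $O(\log n)$, which is $o((\log d)/p)$. Unconfounded variables have density $e^{-b}+o(1)$ in each of the two intervals of Thm. 1. Part 1 of that theorem applies.

If $bt>1$, choose $\max(s,1/b)<r<r'<t$. W.h.p. $G([\lfloor rn\rfloor])$ has a C-component $\mathbf F_0$ of linear size. The set $\mathbf S$ of its spouses in $(rn,r'n]$ then also has linear size w.h.p. Let $V=\max\mathbf S$ and $\mathbf R=\mathbf R(V,\mathbf S\setminus\{V\})$. By Lemma S.2(i), w.h.p. $\mathbf R$ has linear size. Since $d\gg\log n$, w.h.p. every variable of rank at most $rn$ has a child in $\mathbf R$.

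Thus $\mathbf F=\mathbf F_0\cup\mathbf R$ is a C-set with single sink $V$, and it contains a child of every member of $\mathbf Z\cup\{X\}$. By Lemma S.3, w.h.p. $V\in An(Y)$. Lemma 2(ii) completes the proof. □
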